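# A short proof of the limit theorems for Sobol' index estimators under replicated Latin hypercube sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two replicated Latin hypercubes suffice to estimate all the first-order Sobol' indices of a function $f$. Tissot and Prieur (2012) showed that the resulting estimators are strongly consistent if $f^4$ is integrable and asymptotically normal if $f^6$ is integrable. They also bounded the biases of the numerators and denominators. We give a short proof of this theorem which assumes no result on Latin hypercube sampling. The design is compared with the full grid spanned by its coordinates and with an independent sample. The proof gives asymptotic normality as soon as $f^4$ is integrable. For square integrable $f$ and sample size $n\ge2$, it bounds each of the four biases by $\sigma^2/(n-1)$ in absolute value, where $\sigma^2$ is the variance of $f$.

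## 1 Introduction and notation

A Sobol' index is the share of the variance of a model output that a given group of inputs explains. The method of Sobol' (1993) estimates it from pairs of evaluations which agree on these inputs, and so calls for a new sample for each index. With replicated Latin hypercubes (McKay, 1995), the pairs needed for every first-order index can be formed by reordering two fixed samples; see Mara and Joseph (2008).

The theory of this method is Proposition 2 of Tissot and Prieur (2012). A revised version of that paper appeared as Tissot and Prieur (2015); we follow the numbering of the first. Their proof starts with ordinary Latin hypercubes, using the strong law and the multivariate central limit theorem (CLT) of Loh (1996). This CLT comes from a Berry–Esseen bound and requires third moments, as it still does in the recent account by Hakimi (2025). Two approximation arguments then carry the limit theorems over to replicated designs. The biases are computed from the joint law of two sample points, through seven lemmas.

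The proof below rests on three observations.

1. The variance of an average along random permutations is at most $1/(n-1)$ times that of one term. If the permutations are the ranks of an independent sample, this reduces asymptotic normality to the classical CLT, for ordinary and replicated designs together.
2. On the full grid, replication only adds a mean square whose expectation is $O(1/n)$. This gives the biases and shows why the limiting variance does not change.
3. A small fraction of a Latin hypercube can be extracted, with high probability, from a slightly larger independent sample. This gives the strong law.

Several ingredients are borrowed. Comparing a permutation statistic in mean square with a sum of independent variables is the method of Hájek (1961). Latin hypercubes built from ranks appear in Stein (1987), and Packham and Schmidt (2010) and Aistleitner et al. (2013) prove CLTs for them when the integrand has bounded variation. The form of the limiting variance is due to Stein (1987); see also Owen (1992). The variance bound of Owen (1997) and the strong law of Loh (1996) are both proved again here. The approximation step in our proof of consistency is a condensed form of that of Tissot and Prieur.

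Let $f$ be a real, Borel, square integrable function on $[0,1]^d$ with variance $\sigma^2>0$. Fix a non-empty set $u\subseteq\{1,\dots,d\}$, relabelled so that $u=\{1,\dots,|u|\}$, and write $f=f(x,y)$ with $x\in[0,1]^{|u|}$. The index to be estimated is
$$S=\frac{\tau^2}{\sigma^2},\qquad\text{where }\tau^2\text{ is the variance of }\ h(x)=\int f(x,y)\,dy .$$
Integrals and norms $\|\cdot\|_p$ refer to Lebesgue measure on a unit cube.

Every $g\in L^2([0,1]^s)$ has an orthogonal ANOVA decomposition $g=\sum_{w\subseteq\{1,\dots,s\}}g_w$, in which $g_w$ depends only on the coordinates in $w$ and has zero integral in each of them; see Hoeffding (1948). Its additive part is $g^{\rm add}=\sum_{|w|\le1}g_w$.

For a design $\mathbf X=(X^j)_{j=1..n}$ in $[0,1]^s$, define the *sample mean* and the *grid mean* by
$$P_{\mathbf X}g=\frac1n\sum_{j=1}^n g(X^j),\qquad Q_{\mathbf X}g=\frac1{n^s}\sum_{j_1,\dots,j_s=1}^n g\big(X_1^{j_1},\dots,X_s^{j_s}\big).$$
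Throughout, $n\ge2$.

Section 2 recalls the estimators. Section 3 states and proves the theorem, and Section 4 concludes. Three lemmas are proved in the Appendix.

## 2 Review of Monte Carlo estimators

### 2.1 Notation

Put $D=2d-|u|$. Write the points of $[0,1]^D$ as $z=(x,y_1,y_2)$, and let $F_k(z)=f(x,y_k)$ for $k=1,2$. Given a design $\mathbf Z$ in $[0,1]^D$, set $M_k=P_{\mathbf Z}F_k$ and $M=(M_1+M_2)/2$. The estimators of Homma and Saltelli (1996) and Monod et al. (2006) are
$$\widetilde S_n=\frac{\widetilde\tau_n^2}{\widetilde\sigma_n^2}=\frac{P_{\mathbf Z}(F_1F_2)-M_1M_2}{P_{\mathbf Z}(F_1^2)-M_1^2},\qquad
\widehat S_n=\frac{\widehat\tau_n^2}{\widehat\sigma_n^2}=\frac{P_{\mathbf Z}(F_1F_2)-M^2}{\frac12P_{\mathbf Z}(F_1^2+F_2^2)-M^2}.\tag{1}$$
A ratio with zero denominator is set to $0$.

Adding a constant to $f$ changes none of these numerators and denominators. **We therefore assume that $\int f=0$.** Then $\int F_k^2=\sigma^2$ and $\int F_1F_2=\int h^2=\tau^2$. With
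$$\widetilde g=F_1F_2-SF_1^2,\qquad \widehat g=F_1F_2-\tfrac S2\big(F_1^2+F_2^2\big),$$
we have
$$\widetilde\tau_n^2-S\widetilde\sigma_n^2=P_{\mathbf Z}\widetilde g-M_1M_2+SM_1^2,\qquad
\widehat\tau_n^2-S\widehat\sigma_n^2=P_{\mathbf Z}\widehat g-(1-S)M^2.\tag{2}$$

### 2.2 Statistical properties under independent sampling

If $f^4$ is integrable and the $Z^j$ are independent and uniform, the two estimators are asymptotically normal with variances $\|\widetilde g\|_2^2/\sigma^4$ and $\|\widehat g\|_2^2/\sigma^4$; see Janon et al. (2014). This serves only for comparison.

The limit theorems we rely on are the one-dimensional CLT for i.i.d. variables and the following law of large numbers, due to Hsu and Robbins (1947). If $\xi_1,\xi_2,\dots$ are i.i.d. with finite variance, then for every $\varepsilon>0$,
$$\sum_{m\ge1}\mathbb P\Big(\Big|\frac1m\sum_{j=1}^m\xi_j-\mathbb E\xi_1\Big|>\varepsilon\Big)<\infty.\tag{3}$$

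## 3 Monte Carlo estimators and replicated Latin hypercube sampling

### 3.1 Notation and definitions

**Definition 1** (McKay et al., 1979). Let $\pi_1,\dots,\pi_s$ be uniform random permutations of $\{1,\dots,n\}$, and let the shifts $U=(U_{i,l})_{i\le s,\,l\le n}$ be uniform on $[0,1]$, all these variables being independent. The design
$$X_i^j=\frac{\pi_i(j)-U_{i,\pi_i(j)}}{n},\qquad 1\le i\le s,\quad 1\le j\le n,\tag{4}$$
is a *Latin hypercube*, written $\mathbf X\sim\mathcal{LH}(n,s)$.

**Definition 2.** The *ordinary design* is $\mathbf Z\sim\mathcal{LH}(n,D)$. The *replicated design* is also given by (4), with $D$ independent permutations, but its $y_2$-coordinates reuse the shifts of its $y_1$-coordinates:
$$U_{d+i,l}=U_{|u|+i,l},\qquad 1\le i\le d-|u|,\quad 1\le l\le n.$$

These are the designs of Sections 3.1 and 4.1 of Tissot and Prieur (2012). In both, the projection $\mathbf X^{(k)}$ of $\mathbf Z$ on the coordinates $(x,y_k)$ is $\mathcal{LH}(n,d)$. In the replicated design, $\mathbf X^{(1)}$ and $\mathbf X^{(2)}$ span the same grid.

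The vector $\pi(j)=(\pi_i(j))_i$ is uniformly distributed and independent of $U$. Hence, for every design $\mathbf X$ in Definitions 1 and 2,
$$Q_{\mathbf X}g=\mathbb E[P_{\mathbf X}g\mid U].\tag{5}$$
Each point of a Latin hypercube is uniform on the cube. In that case both means therefore have expectation $\int g$, for any integrable $g$.

### 3.2 Statistical properties of the estimators

**Proposition 1.** *Let $\mathbf Z$ be the replicated design or the ordinary design.*

*(i) If $f^4$ is integrable, then $\widetilde S_n\to S$ and $\widehat S_n\to S$ almost surely, whatever the joint law of the designs of different sizes.*

*(ii) If $f^4$ is integrable, then $\sqrt n(\widetilde S_n-S)$ and $\sqrt n(\widehat S_n-S)$ converge in law to centred normal distributions, possibly degenerate, with respective variances*
$$\frac{\|\widetilde g-\widetilde g^{\,\rm add}\|_2^2}{\sigma^4}\qquad\text{and}\qquad\frac{\|\widehat g-\widehat g^{\,\rm add}\|_2^2}{\sigma^4}.$$
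*These variances are the same for the two designs, and at most those of independent sampling.*

*(iii) If $f^2$ is integrable, then*
$$\begin{aligned}
\mathbb E\widetilde\tau_n^2&=\tau^2+b_n-c_n, &\qquad \mathbb E\widetilde\sigma_n^2&=\sigma^2-v_n,\\
\mathbb E\widehat\tau_n^2&=\tau^2+b_n-\tfrac12(v_n+c_n), & \mathbb E\widehat\sigma_n^2&=\sigma^2-\tfrac12(v_n+c_n),
\end{aligned}$$
*where*
$$0\le b_n\le\frac{\sigma^2-\tau^2}{n-1},\qquad 0\le c_n\le v_n\le\frac{\sigma^2}{n-1}.$$
*In particular, each bias is at most $\sigma^2/(n-1)$ in absolute value.*

**Proof.** We use three facts from the Appendix. Lemma 1 is the variance bound for random permutations. Lemmas 2 and 3 say that, for a Latin hypercube $\mathbf X$ and $g\in L^2$,
$$\operatorname{Var}[Q_{\mathbf X}g]\le\operatorname{Var}[P_{\mathbf X}g]\le\frac{\|g-\int g\|_2^2}{n-1},\qquad n\operatorname{Var}[Q_{\mathbf X}g]\to0,\qquad P_{\mathbf X}g\to\int g\ \text{ a.s.}$$

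*The effect of replication.* In the replicated design, let $\mathbf Z_x$ and $\mathbf Z_y$ be the projections on $x$ and on $y_1$. They are independent Latin hypercubes. Put $h_n(x)=Q_{\mathbf Z_y}f(x,\cdot)$, with $h_n=h=f$ if $|u|=d$. Since $y_1$ and $y_2$ run over the same grid, $Q_{\mathbf Z}(F_1F_2)=Q_{\mathbf Z_x}(h_n^2)$. Writing $h_n^2=2hh_n-h^2+(h_n-h)^2$ gives
$$Q_{\mathbf Z}(F_1F_2)=Q_{\mathbf X^{(1)}}(2hf-h^2)+R_n,\qquad R_n=Q_{\mathbf Z_x}\big((h_n-h)^2\big)\ge0.\tag{6}$$
Here $\int(2hf-h^2)=\tau^2$. By the independence of $h_n$ and $\mathbf Z_x$, and Lemma 2 applied to $f(x,\cdot)$,
$$\mathbb ER_n=\int\operatorname{Var}[h_n(x)]\,dx\le\frac{\|f-h\|_2^2}{n-1}=\frac{\sigma^2-\tau^2}{n-1}.\tag{7}$$

**(i)** Lemma 3, applied to $\mathbf X^{(k)}$, gives $M_k\to0$ and $P_{\mathbf Z}(F_k^2)\to\sigma^2$ almost surely. It remains to show that $P_{\mathbf Z}(F_1F_2)\to\tau^2$. For the ordinary design this is Lemma 3 again.

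For the replicated design, take a Lipschitz function $\varphi$ on $[0,1]^d$ and put $\Phi_k(z)=\varphi(x,y_k)$. Replacing the reused shifts by fresh independent ones turns $\mathbf Z$ into a Latin hypercube and moves each coordinate by at most $1/n$. So Lemma 3 gives $P_{\mathbf Z}(\Phi_1\Phi_2)\to\int\Phi_1\Phi_2$ almost surely.

If $\nu$ is either Lebesgue measure or $P_{\mathbf Z}$, the Cauchy–Schwarz inequality yields
$$|\nu(F_1F_2-\Phi_1\Phi_2)|\le\|F_1-\Phi_1\|_{L^2(\nu)}\|F_2\|_{L^2(\nu)}+\|\Phi_1\|_{L^2(\nu)}\|F_2-\Phi_2\|_{L^2(\nu)}.$$
For Lebesgue measure, the right side equals $\delta=\|f-\varphi\|_2(\|f\|_2+\|\varphi\|_2)$. For $P_{\mathbf Z}$ it tends to $\delta$ almost surely, because each squared norm is the sample mean of an $L^2$ function over $\mathbf X^{(1)}$ or $\mathbf X^{(2)}$. Hence
$$\limsup_n|P_{\mathbf Z}(F_1F_2)-\tau^2|\le2\delta\quad\text{almost surely.}$$
Letting $\varphi\to f$ in $L^2$ along a sequence proves (i).

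**(ii)** The denominators in (1) tend to $\sigma^2$, and $\mathbb EM_k^2=O(1/n)$ by Lemma 2. Let $g$ be $\widetilde g$ or $\widehat g$, so that $g\in L^2$ and $\int g=0$. By (2) and Slutsky's lemma, it suffices to prove that
$$\sqrt n\,P_{\mathbf Z}g\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(0,\|g-g^{\rm add}\|_2^2\big).\tag{8}$$

Let $\mathbf W=(W^j)_{j=1..n}$ be an i.i.d. uniform sample in $[0,1]^D$, independent of $U$. Let $\pi_i(j)$ be the rank of $W_i^j$ among $W_i^1,\dots,W_i^n$. The $\pi_i$ are independent uniform permutations, and they are independent of $U$ and of the order statistics of the columns of $\mathbf W$. Since (8) concerns only the law of $\mathbf Z$, we may build $\mathbf Z$ from these permutations. Define $\Delta_n$ by
$$P_{\mathbf Z}g=Q_{\mathbf Z}g+(P_{\mathbf W}-Q_{\mathbf W})g+\Delta_n.\tag{9}$$

*First term.* For the ordinary design, $\sqrt n\,Q_{\mathbf Z}g\to0$ in $L^2$ by Lemma 2. For the replicated design and either choice of $g$, (6) gives
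$$Q_{\mathbf Z}g=Q_{\mathbf X^{(1)}}(2hf-h^2-Sf^2)+R_n .$$
The function in parentheses is square integrable and has integral $\tau^2-S\sigma^2=0$. So $\sqrt n\,Q_{\mathbf Z}g\to0$ in $L^1$, by Lemma 2 and (7).

*Second term.* If $|w|\le1$, then $Q_{\mathbf W}g_w=P_{\mathbf W}g_w$. If $|w|\ge2$, then $Q_{\mathbf W}g_w$ is the average of the $n^{|w|}$ variables $g_w\big((W_i^{j_i})_{i\in w}\big)$. Any two of them are orthogonal, as one sees by integrating out an entry $W_i^{j_i}$ that occurs in only one. Thus $\mathbb E(Q_{\mathbf W}g_w)^2=n^{-|w|}\|g_w\|_2^2$, and
$$(P_{\mathbf W}-Q_{\mathbf W})g=P_{\mathbf W}(g-g^{\rm add})+O_{\mathbb P}(1/n).$$
By the i.i.d. CLT, $\sqrt n$ times this term has the limit in (8).

*Third term.* Condition on $U$ and on the order statistics $W_{i,(l)}$. Then $g(Z^j)-g(W^j)=a(\pi(j))$ for the fixed array
$$a(l_1,\dots,l_D)=g\Big(\Big(\frac{l_i-U_{i,l_i}}n\Big)_{i\le D}\Big)-g\big((W_{i,(l_i)})_{i\le D}\big).$$
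The mean of this array is $Q_{\mathbf Z}g-Q_{\mathbf W}g$. So $\Delta_n$ is $\frac1n\sum_ja(\pi(j))$ minus its conditional expectation. Applying Lemma 1 and then taking expectations, we get
$$(n-1)\,\mathbb E\Delta_n^2\le\mathbb E\big[(g(Z^1)-g(W^1))^2\big].\tag{10}$$

We check that the right side tends to $0$. Given $W_i^1$, the variable $\pi_i(1)-1$ is binomial with parameters $n-1$ and $W_i^1$. Hence $Z^1-W^1\to0$ in probability. The $(x,y_k)$-parts of $Z^1$ and $W^1$ are both uniform on $[0,1]^d$. For any continuous $\varphi$ on this cube, the triangle inequality and bounded convergence therefore give
$$\limsup_n\big(\mathbb E|F_k(Z^1)-F_k(W^1)|^4\big)^{1/4}\le2\|f-\varphi\|_4 .$$
By density, $F_k(Z^1)-F_k(W^1)\to0$ in $L^4$. Both variables have $L^4$ norm $\|f\|_4$, and $g$ is a quadratic form in $(F_1,F_2)$. So $g(Z^1)-g(W^1)\to0$ in $L^2$ by Cauchy–Schwarz.

Thus $\sqrt n\,\Delta_n\to0$ in $L^2$, and (8) follows from (9). The comparison with independent sampling holds because $\|g-g^{\rm add}\|_2\le\|g\|_2$.

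**(iii)** Put
$$b_n=\mathbb EP_{\mathbf Z}(F_1F_2)-\tau^2,\qquad c_n=\mathbb E[M_1M_2],\qquad v_n=\mathbb EM_1^2=\mathbb EM_2^2.$$
Taking expectations of the numerators and denominators in (1) gives the four identities.

For the ordinary design $b_n=0$. For the replicated design $b_n=\mathbb ER_n$ by (5) and (6), and (7) bounds it. Lemma 2 bounds $v_n$. Finally, $M_1$ and $M_2$ are conditionally i.i.d. given the $x$-coordinates of the design and the reused shifts, if any. So $c_n$ is the second moment of a conditional expectation of $M_1$, whence $0\le c_n\le v_n$. ∎

**Remark 1.** Tissot and Prieur write the biases for the replicated design as
$$\begin{aligned}
\mathbb E\widetilde\tau_n^2&=\tau^2-\tfrac{\tau^2}{n}+B_{n,1}+B_{|u|,n}, &\quad \mathbb E\widetilde\sigma_n^2&=\sigma^2+B_{n,3},\\
\mathbb E\widehat\tau_n^2&=\tau^2-\tfrac{\tau^2}{2n}+B_{n,1}+B_{n,2}+B_{|u|,n}, & \mathbb E\widehat\sigma_n^2&=\sigma^2-\tfrac{\tau^2}{2n}+B_{n,1}+B_{n,2},
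\end{aligned}$$
with remainders satisfying $|B_{n,2}|\le\frac{\sigma^2}{2n}$, $\ -\frac{\sigma^2}{n-1}\le B_{n,3}\le0$, and
$$|B_{n,1}|\le\Big(\frac{d+1}n+2\Big)\frac{d+1}n\,\|f\|_2^2,\qquad |B_{|u|,n}|\le\Big(\frac{d-|u|+1}n+2\Big)\frac{d-|u|+1}{n-1}\,\|f\|_2^2 .$$
These bounds follow from (iii), since $\sigma^2\le\|f\|_2^2$ whether or not $f$ is centred. Take $B_{|u|,n}=b_n$, $B_{n,3}=-v_n$ and $B_{n,2}=\tau^2/(2n)$. Take $B_{n,1}=\tau^2/n-c_n$ in the first line and $B_{n,1}=-(v_n+c_n)/2$ in the second. Both values have modulus at most $\sigma^2/(n-1)\le2\sigma^2/n$.

**Remark 2.** In Remark 1 a remainder may change from one line to the next, as it does in the original proof; compare Eqs. (177) and (183) there. If common values are required, the bound on $B_{n,2}$ needs a small correction, because the equations then force
$$B_{n,2}=-\frac{v_n-c_n}2-\frac{\tau^2}{2n}.$$
For $d=n=2$, $u=\{1\}$ and $f=\operatorname{sgn}(x-\frac12)\operatorname{sgn}(y-\frac12)$, the means $M_1,M_2$ are independent random signs. Hence $|B_{n,2}|=\frac12$, whereas $\sigma^2/(2n)=\frac14$.

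With $\sigma^2/(2(n-1))$ in place of $\sigma^2/(2n)$, this reading also holds, taking $B_{n,1}=\tau^2/n-c_n$ throughout. Indeed, $v_n-c_n=\frac12\mathbb E(M_1-M_2)^2$ is unchanged when $f$ is replaced by $f-h$, so it is at most $(\sigma^2-\tau^2)/(n-1)$.

## 4 Conclusion

Identity (6) isolates the effect of replication, and inequality (10) replaces the CLT for Latin hypercubes by the CLT for independent variables. No Berry–Esseen bound is involved, so the sixth moment of $f$ is not needed. The extension to orthogonal arrays of strength two or more, which Tissot and Prieur (2012) discuss apart from their theorem, is not treated here.

## Appendix: Lemmas for Proposition 1

### A.1 Variance bounds

**Lemma 1.** *Let $\pi_1,\dots,\pi_s$ be independent uniform permutations of $\{1,\dots,n\}$. For every array $a:\{1,\dots,n\}^s\to\mathbb R$,*
$$\operatorname{Var}\Big[\frac1n\sum_{j=1}^na(\pi(j))\Big]\le\frac{\operatorname{Var}[a(\pi(1))]}{n-1}.$$

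**Proof.** We may assume that $a$ has mean zero. Put $v=\mathbb E[a(\pi(1))^2]$. The transition matrix from $\pi(1)$ to $\pi(2)$ is $K^{\otimes s}$, where $K=(J-I)/(n-1)$ and $J$ is the $n\times n$ matrix of ones. The symmetric matrix $K$ has eigenvalue $1$ on constant vectors and $-1/(n-1)$ on their orthogonal complement.

On arrays of mean zero, the eigenvalues of $K^{\otimes s}$ are therefore $(-1/(n-1))^r$ with $1\le r\le s$. All of them are at most $(n-1)^{-2}$, so $\mathbb E[a(\pi(1))a(\pi(2))]\le v/(n-1)^2$. By exchangeability, the variance of the average is at most
$$\frac vn+\frac{n-1}n\cdot\frac v{(n-1)^2}=\frac v{n-1}.\qquad∎$$

**Lemma 2.** *If $\mathbf X\sim\mathcal{LH}(n,s)$ and $g\in L^2([0,1]^s)$, then*
$$\operatorname{Var}[Q_{\mathbf X}g]\le\operatorname{Var}[P_{\mathbf X}g]\le\frac{\|g-\int g\|_2^2}{n-1}\qquad\text{and}\qquad\lim_{n\to\infty}n\operatorname{Var}[Q_{\mathbf X}g]=0 .$$

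**Proof.** The first inequality follows from (5). Given the permutations, the $X^j$ are independent and uniform in their cells of side $1/n$. Apply the law of total variance, and Lemma 1 to the array of cell averages of $g$:
$$\operatorname{Var}[P_{\mathbf X}g]\le\frac{\mathbb E\operatorname{Var}[g(X^1)\mid\pi(1)]}{n}+\frac{\operatorname{Var}\mathbb E[g(X^1)\mid\pi(1)]}{n-1}\le\frac{\operatorname{Var}[g(X^1)]}{n-1}.$$

The grid has one point in each of the $n^s$ cells. For Lipschitz $\varphi$ this gives the deterministic estimate $Q_{\mathbf X}\varphi=\int\varphi+O(1/n)$. Applying the inequalities just proved to $g-\varphi$, we obtain
$$\limsup_n n\operatorname{Var}[Q_{\mathbf X}g]\le\|g-\varphi\|_2^2,$$
and the right side can be made arbitrarily small. ∎

### A.2 Strong law of large numbers

**Lemma 3.** *Let $g\in L^2([0,1]^s)$, and for each $n$ let $\mathbf X\sim\mathcal{LH}(n,s)$, with any dependence between different sizes. Then $P_{\mathbf X}g\to\int g$ almost surely.*

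**Proof.** By the Borel–Cantelli lemma, applied to $g$ and to $-g$, it suffices to show that $\sum_n\mathbb P(P_{\mathbf X}g>t)<\infty$ for every $t>\int g$. Replacing $g$ by $\max(g,-C)+C$ and $t$ by $t+C$, with $C$ large, we may assume that $g\ge0$. Fix an integer $k\ge2$ so large that $p=(1-1/k)^s$ satisfies $p^2t>\int g$. Put $m=\lceil n/k\rceil$ and $N=\lceil m/p^2\rceil$.

Given the first $l<n$ points of a Latin hypercube, the next one is uniform on the set of points that avoid, in every coordinate, the $l$ intervals of length $1/n$ already occupied. This set has volume $(1-l/n)^s$. We can thus generate a copy of $\mathbf X$ by reading an i.i.d. uniform sequence $W^1,W^2,\dots$ and keeping each point that falls in the current set.

The waiting times are independent and geometric. The first $m$ have success probability at least $p$, since $m-1<n/k$. So the number $T$ of trials needed to obtain $m$ points is stochastically dominated by a sum $T_m'$ of $m$ i.i.d. geometric variables of mean $1/p$. On the event $\{T\le N\}$ we have $\sum_{j\le m}g(X^j)\le\sum_{j\le N}g(W^j)$.

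The points of $\mathbf X$ are exchangeable, and $k$ sets of size $m$ cover $\{1,\dots,n\}$. Consequently
$$\begin{aligned}
\mathbb P(P_{\mathbf X}g>t)&\le k\,\mathbb P\Big(\sum_{j\le m}g(X^j)>\frac{nt}k\Big)\\
&\le k\,\mathbb P\Big(\frac{T_m'}m>\frac1{p^2}\Big)+k\,\mathbb P\Big(\frac1N\sum_{j\le N}g(W^j)>\frac{nt}{kN}\Big).
\end{aligned}$$
Now $1/p^2>1/p$ and $nt/(kN)\to p^2t>\int g$. Each value of $m$, and each value of $N$, arises from at most $k$ values of $n$. By (3), both terms are summable in $n$. ∎
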